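# Minimax Inference of Adversary Intent in Repeated Stackelberg Tracking Games with Commitment and Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a repeated version of the continuous-time Stackelberg game of Hu, Ralston, Yang and Zhou, in which a leader estimates the hidden parameter $M$ of a linear–quadratic follower. The leader commits to an adaptive strategy for $N$ episodes. In each episode, after any history, it may exceed its optimal primary cost by at most $\mathcal E\ge1$. The follower knows this strategy and best responds with a known discount factor $\gamma$. States restart in each episode, and $M$ lies in a known compact interval of positive numbers. We prove that the minimax mean squared error has order
$$\Big(\mathcal E\sum_{n=1}^N\min\Big\{\gamma^{-n},\frac{\mathcal E}{1-\gamma}\Big\}\Big)^{-1},$$
uniformly in $N$, $\mathcal E$, and $\gamma$ bounded away from zero. Consequently, accuracy $\epsilon$ requires a total budget of order $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$ for each fixed $\gamma\in(0,1)$, but of order $\epsilon^{-2}$ against a myopic or a perfectly patient follower. We also determine, up to constants, the reward for deception at which inference fails. The same dependence on $N$ and $\gamma$ holds for nonlinear followers with vector parameters, provided that control and noise share a channel, state costs are bounded and smooth in the parameter, and an identifiability condition holds.

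## 1. Introduction

An observer who wants to learn an adversary's objective can move so as to make the adversary's reaction informative. Hu, Ralston, Yang and Zhou [9] formulate this as a Stackelberg game. A leader generates a path $y$, a follower tracks $My$, and the leader estimates $M$ from the follower's noisy path. Their follower optimizes one episode at a time. The leader therefore faces a problem of experimental design, and its mean squared error is inversely proportional to its total probing effort.

Three directions left open in [9, Section 5] are adaptive multi-period design, deliberate deception, and dynamics beyond the linear–quadratic case. The first already changes the nature of the problem. Once the leader's next move depends on what it has seen, a rational follower has a reason to alter what it shows. The likelihood then depends on the leader's whole strategy.

In this paper, we determine how accurately intent can be inferred in this situation. The game has three steps.

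- **Step 1: Leader's commitment.** The leader announces an estimator and a rule for choosing its control in each of $N$ episodes from the past paths. Each episode has a probing budget $\mathcal E$.
- **Step 2: Follower's response.** In each episode the follower observes the leader's path and then tracks it. It minimizes its $\gamma$-discounted total cost, taking its influence on later episodes into account.
- **Step 3: Leader's inference.** The leader estimates $M$ from all the paths.

States restart in each episode. The leader knows all parameters except $M$, including $\gamma$, and knows that $M\in\Theta=[\underline M,\overline M]$ with $0<\underline M<\overline M$. Table 1 lists the main regimes of our result.

*Table 1. Order of the minimax mean squared error (Theorem 3.1). Here $\gamma_0>0$ is fixed and $N_*=\log\big(\mathcal E/(1-\gamma)\big)/\log(1/\gamma)$.*

| Setting | Error |
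|---|---|
| Myopic follower ($\gamma=0$), or nonadaptive leader | $1/(N\mathcal E)$ |
| $\gamma_0\le\gamma<1$ and $N\le N_*$ | $\gamma^N/\big(\mathcal E\sum_{n=0}^{N-1}\gamma^n\big)$ |
| $\gamma_0\le\gamma<1$ and $N\ge2N_*$ | $(1-\gamma)/(N\mathcal E^2)$ |
| Perfectly patient follower ($\gamma=1$) | $1/(N\mathcal E)$ |

A follower who plans ahead can thus be much easier to identify than a myopic one. Being probed is costly to the follower, by an amount that depends on $M$. The leader offers less probing in exchange for a costly maneuver, and the maneuver chosen reveals $M$. The offers become more sensitive as the estimate improves. Their sensitivity cannot grow faster than the follower discounts, since the follower would then gain by misleading the early estimates.

**Related Literature.** Informative control of diffusions is studied in [8], and active inverse learning in Stackelberg games in [17]. The framework of [9] is extended to navigation in nonlinear currents in [10], where periods are independent and the Cramér–Rao rate is attained. Information revelation and alignment faking in differential games are studied in [13].

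Work on learning against discounting agents [1, 6] bounds the principal's regret. It treats foresight as a disturbance, to be limited by reacting slowly. Güçlü, Bose and Başar [5] obtain minimax regret in a quadratic incentive game with a manipulation budget. They also give an example in which manipulation offsets the bias of a fixed learning rule. In our setting, foresight improves the minimax rate itself. The absence of a gain at $\gamma=1$ is a statistical counterpart of the result of Baron and Besanko [2] on commitment with persistent types.

Several of our tools are borrowed. The follower's problem is reduced to entropy minimization by Föllmer's formula [11], as in linearly solvable control [16]. The lower bound combines an envelope argument [12], the variance formula for log-partition functions, and the van Trees inequality [4]. The leader's strategy uses costly signaling [15], successive refinement [14], and Hanson's market scoring rule [7]. Its closest precedent is the discounted market scoring rule of Chen et al. [3], whose prices converge at a rate bounded in terms of the discount parameter. Here there are no monetary transfers, the truth is never verified, stakes are bounded, and responses are noisy.

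**Main Contributions.** Theorem 3.1 gives matching upper and lower bounds over all adaptive strategies of the model above. The lower bound rests on an identity between discounted Fisher information and the curvature of the follower's value function. The upper bound uses a strategy whose best response we compute exactly.

Theorem 4.1 treats a follower who is rewarded for the leader's error. The geometric phase of Table 1 survives rewards up to a certain order, and inference fails above that order. Theorem 4.2 extends the dependence on $N$ and $\gamma$ to a class of nonlinear followers with bounded state costs and identifiable vector parameters.

**Notations.** We write $\mathcal C_T=C([0,T];\mathbb R)$, $\|\cdot\|$ for the $L^2[0,T]$ norm, and $\mathrm{KL}$ for relative entropy. A dot denotes $\partial_M$. We fix $\gamma_0\in(0,1)$ and set
$$H=\frac1{1-\gamma}\in[1,\infty],\qquad S=\sum_{n=1}^N\gamma^{n-1},\qquad D=\overline M-\underline M.$$
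Positive constants $c,C$, and those implied by $\asymp$, depend only on the one-episode model, $\Theta$ and $\gamma_0$, unless stated otherwise.

Section 2 solves the follower's problem, and Section 3 treats the leader's. Section 4 gives the two extensions, and Section 5 concludes. Proofs are in Appendices A–C.

## 2. The Follower's Tracking Problem

In one episode, the follower observes $y\in\mathcal C_T$ and controls
$$dX^F_t=(A_FX^F_t+B_Fu^F_t)\,dt+\sigma_F\,dW^F_t,\qquad X^F_0=x^F_0,$$
at the cost
$$\mathbb E\int_0^T\Big(\frac{Q_F}2(X^F_t-My_t)^2+\frac{R_F}2(u^F_t)^2\Big)dt.\tag{2.1}$$
Here $Q_F,R_F,\sigma_F>0$ and $B_F\neq0$. Controls are adapted and square integrable, in the weak formulation. The entropy-regularized policies of [9] enter the dynamics only through their mean $u^F$. Optimizing the policy for a given mean yields (2.1) plus a constant, so our results cover those policies too.

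Following [9], let $a'=2B_F^2a^2/R_F-2A_Fa-Q_F/2$ with $a_T=0$, and put
$$f=A_F-\frac{2B_F^2}{R_F}a,\qquad g(t,y)=-Q_F\int_t^Te^{\int_t^sf}y_s\,ds,\qquad \psi_y=-\frac{B_F^2}{R_F\sigma_F}\,g(\cdot,y).$$
The state that is optimal for a single episode has drift $fX^F+\sigma_FM\psi_y$. We call its law $P_{M,y}$ the *myopic law*, and write $P_0$ when $M=0$.

For a path $x$, let $w_t=(x_t-x_0^F-\int_0^tfx\,ds)/\sigma_F$. Under $P_{M,y}$, this is a Brownian motion with drift $M\psi_y$. Hence
$$\frac{dP_{M,y}}{dP_0}=\exp\Big(M\int_0^T\psi_y\,dw-\frac{M^2}2I^\circ(y)\Big),\qquad I^\circ(y):=\|\psi_y\|^2\le C\|y\|^2.\tag{2.2}$$
Integrals of $C^1$ functions against $dw$ are defined pathwise by parts. We measure the follower's costs in units of $\theta=R_F\sigma_F^2/B_F^2$.

**Proposition 2.1.** *Given $y$, the least cost at which the follower can give its path the law $\nu$ is $\theta\,[v(M,y)+\mathrm{KL}(\nu\|P_{M,y})]$, where*
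$$v(M,y)=v_0+\frac{x_0^Fg(0,y)}\theta M+q(y)M^2,\qquad q(y)=\frac{Q_F}{2\theta}\|y\|^2-\frac12I^\circ(y),\tag{2.3}$$
*and $v_0$ is a constant. Moreover, $v\ge0$ and $v+|\dot v|\le C(1+\|y\|^2)$. The quadratic forms $q$ and $I^\circ$ are positive at every $y\ne0$.*

Now let $y_n,x_n$ be the two paths in episode $n$, and let $h_n=(y_1,x_1,\dots,y_n,x_n)$. The leader announces Borel kernels $\Lambda_n(dy_n\mid h_{n-1})$. The budget introduced in Section 3.1 ensures that
$$\int\|y\|^2\,\Lambda_n(dy\mid h_{n-1})\le C\mathcal E\quad\text{for every history.}\tag{2.4}$$
By Proposition 2.1, the follower chooses kernels $\nu_n(dx_n\mid h_{n-1},y_n)$ to minimize
$$\mathcal J_M(\nu)=\mathbb E^\nu\sum_{n=1}^N\gamma^{n-1}\big[v(M,y_n)+\mathrm{KL}(\nu_n\|P_{M,y_n})\big].$$
Private randomization cannot lower this cost, because relative entropy is convex. Set $V_{N+1}=0$ and define backward
$$\begin{aligned}G_n(M,h_{n-1},y_n)&=-\log\int e^{-\gamma V_{n+1}(M,h_n)}\,P_{M,y_n}(dx_n),\\ V_n(M,h_{n-1})&=\int\big(v(M,y_n)+G_n\big)\,\Lambda_n(dy_n\mid h_{n-1}).\end{aligned}\tag{2.5}$$

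**Proposition 2.2.** *For $\gamma\in(0,1]$, the follower's optimal cost is $V_1(M)$. Its best response is almost surely unique and is given by*
$$d\nu_n^*=e^{G_n-\gamma V_{n+1}}\,dP_{M,y_n}.\tag{2.6}$$
*After every history, $0\le V_n\le C\mathcal E\min\{H,N-n+1\}$.*

For $\gamma=0$ we take (2.6) as the definition, which gives the myopic follower of [9]. Expectation under the best response is denoted by $\mathbb E_M$.

## 3. The Leader's Inference and Optimization

### 3.1. The Primary Task and the Minimax Risk

As in [9], the leader's state in an episode solves
$$dX^L_t=(A_LX^L_t+B_Lu^L_t)\,dt+\sigma_L\,dW^L_t,\qquad X^L_0=x^L_0.$$
Its primary cost is
$$J^L_{\rm P}=\mathbb E\Big[\int_0^T\Big(\frac{Q_L}2(X^L_t-F(t))^2+\frac{R_L}2(u^L_t)^2\Big)dt+\frac{Q_{L,T}}2(X^L_T-F(T))^2\Big],$$
with $F$ continuous, $B_L\ne0$, and $Q_L,R_L,Q_{L,T},\sigma_L>0$. Let $\mathcal K(\mathcal E)$ be the set of laws of $X^L$ under possibly randomized controls with $J^L_{\rm P}\le\min J^L_{\rm P}+\mathcal E$.

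A *leader strategy* consists of kernels with $\Lambda_n(\cdot\mid h_{n-1})\in\mathcal K(\mathcal E)$ for every history, and a Borel estimator $\widehat M(h_N)\in\Theta$. It is *nonadaptive* if the kernels ignore the follower's paths. For $\mathcal E\ge1$, condition (2.4) follows from $Q_L>0$. Define
$$\mathcal R=\inf_{(\Lambda,\widehat M)}\ \sup_{M\in\Theta}\ \mathbb E_M(\widehat M-M)^2,\qquad \mathcal I=\mathcal E\sum_{n=1}^N\min\{\gamma^{-n},\mathcal EH\}.$$

**Theorem 3.1.** *For all $N\ge1$, $\mathcal E\ge1$ and $\gamma\in[\gamma_0,1]$,*
$$\frac c{\mathcal I}\le\mathcal R\le\frac C{\mathcal I}.$$
*If $\gamma=0$, or if the leader is restricted to nonadaptive strategies, the minimax risk has order $1/(N\mathcal E)$.*

**Corollary 3.2.** *Fix $\gamma\in[0,1]$. As $\epsilon\to0$, the infimum of the total budget $N\mathcal E$, over $N\ge1$ and $\mathcal E\ge1$ with $\mathcal R\le\epsilon^2$, has order*
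$$\epsilon^{-1}\sqrt{\log(1/\epsilon)}\quad\text{if }0<\gamma<1,\qquad\qquad\epsilon^{-2}\quad\text{if }\gamma\in\{0,1\}.$$
*The constants here may depend on $\gamma$.*

*Remark 3.3 (Model interpretation).* The multi-period model of [9] carries terminal states into the next episode, while ours restarts them. Its follower is unaware of the leader's policy, while ours knows it. Imposing the budget after every history excludes arbitrarily large threats that are rarely carried out. The condition $\underline M>0$ excludes the type $M=0$, whose cost does not depend on the leader's motion.

### 3.2. Fisher Information of a Best Response

Let $\Delta_n=\partial_M\log(d\nu_n^*/dP_0)$ be the score of episode $n$, and let $I_n(M)=\mathbb E_M\Delta_n^2$.

**Proposition 3.4.** *Under any leader strategy, the Fisher information of $h_N$ is $\sum_nI_n(M)$, and*
$$\sum_{n=1}^N\gamma^{n-1}I_n(M)=\frac{Q_F}\theta\,\mathbb E_M\sum_{n=1}^N\gamma^{n-1}\|y_n\|^2-\ddot V_1(M).\tag{3.1}$$
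*If $\gamma<1$, then for every integer $0\le n_0\le N$,*
$$\sum_{n>n_0}I_n(M)\le C\mathcal E^2H\,(N-n_0).\tag{3.2}$$

Information beyond the first term of (3.1) must come from concavity of the follower's value. Since $0\le V_1\le C\mathcal ES$, its concavity averaged against a smooth prior is at most of order $\mathcal ES$. Late information has a small weight in (3.1), which allows geometric growth until (3.2) takes over.

### 3.3. A Rate-Optimal Strategy

**Probing.** Let $Y^\circ$ be the state that minimizes $J^L_{\rm P}$, which is a Gaussian process. Let $\varepsilon$ be an independent fair sign and let $\phi(t)=\phi_0t$. For $z\in[0,2]$, denote by $\Lambda^z$ the law of $Y^\circ+\varepsilon\sqrt{\mathcal Ez}\,\phi$. It is obtained by adding $\varepsilon\sqrt{\mathcal Ez}\,(\phi'-A_L\phi)/B_L$ to the optimal control process.

Terms linear in $\varepsilon$ have mean zero. We can therefore fix $\phi_0>0$ so that the excess primary cost is $\mathcal Ez/2$, and then $\Lambda^z\in\mathcal K(\mathcal E)$. For the same reason, with $\alpha=q(\phi)>0$,
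$$\int v(M,y)\,\Lambda^z(dy)=\mathbb E\,v(M,Y^\circ)+\alpha\mathcal EzM^2.\tag{3.3}$$

**Signaling.** Fix orthonormal functions $\chi^1,\chi^2\in C^1[0,T]$. Let $\chi_y$ be the normalization of $\langle\psi_y,\chi^2\rangle\chi^1-\langle\psi_y,\chi^1\rangle\chi^2$, or $\chi^1$ if this function vanishes. Then $\chi_y\perp\psi_y$, so
$$\zeta(x,y)=\int_0^T\chi_y\,dw$$
is standard normal under every $P_{M,y}$. This statistic says nothing about a myopic follower. The leader will give a forward-looking follower a reason to move it.

**Schedule.** For $\gamma\in[\gamma_0,1)$, let $\ell$ be the least integer with $\beta:=\gamma^\ell\le1/2$. Then $\beta>\gamma_0/2$. Suppose $N>\ell$. A nonadaptive strategy will suffice when $N\le\ell$ or $\gamma=1$. Put
$$m=\Big\lfloor\frac{N-1}\ell\Big\rfloor,\qquad n_j=1+(j-1)\ell,\qquad \Gamma=\alpha\mathcal E\sum_{i=1}^\ell\gamma^i\asymp\mathcal E\ell\asymp\mathcal EH,\qquad\bar s=\overline M^{\,2}.$$
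Define
$$\bar k_j=\min\Big\{\frac{\Gamma\beta^{1-j}}{2\bar s},\frac{\Gamma^2}{64}\Big\},\qquad k=\bar k_m,\qquad m_0=\min\{j\ge1:\bar k_j=k\},\qquad\bar m=m-m_0+1.$$
For $1\le j\le m$, let $\rho_j=(m_0-j)_+$ and
$$k_j=k\beta^{\rho_j}\big(2-\beta^{\rho_j/2}\big),\qquad\delta_j=\Gamma/k_j,\qquad c_j=k_j-\beta k_{j+1},$$
with $k_{m+1}=0$. Starting from $U_{m+1}=0$, define functions and Markov kernels on $\mathbb R$ by
$$\begin{gathered}\varphi_j(e)=\exp\big(-c_je^2/2-\beta U_{j+1}(e)\big),\qquad U_j(e)=-\log\int_{e-\delta_j}^{e+\delta_j}\varphi_j(e')\,de',\\ K_j(e,de')=\exp(U_j(e))\,\varphi_j(e')\,\mathbf 1_{\{|e'-e|\le\delta_j\}}\,de'.\end{gathered}\tag{3.4}$$

**The strategy.** The leader keeps a running estimate $p_j$ of $M^2$, with $p_0=0$. Let $\Phi$ be the standard normal distribution function. For $j=1,\dots,m$:

1. After episode $n_j$, set $p_j$ equal to the $\Phi(\zeta(x_{n_j},y_{n_j}))$-quantile of $K_j(p_{j-1},\cdot)$.
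2. In episodes $n_j+1,\dots,n_{j+1}$, use $\Lambda^{z_j}$ with $z_j=1-(p_j-p_{j-1})/\delta_j\in[0,2]$.

In all other episodes, use $\Lambda^0$. Finally, let $\widehat M^{\,2}$ be the projection of $\bar m^{-1}\sum_{j=m_0}^mp_j$ onto $[\underline M^2,\overline M^2]$.

**Proposition 3.5.** *Under the follower's best response, the errors $e_j=p_j-M^2$ form a Markov chain with transition kernels $K_j$. For any such chain with $|e_0|\le\bar s$,*
$$\mathbb E\,e_j^4\le\frac C{k^2}\quad(m_0\le j\le m),\qquad\mathbb E\Big(\frac1{\bar m}\sum_{j=m_0}^me_j\Big)^2\le\frac C{\bar mk}.\tag{3.5}$$

The coefficient $c_j$ is the current incentive to be accurate, less the discounted gain from leaving an error to correct later. The schedule keeps it positive. All other effects of foresight are contained in $U_{j+1}$, and the proof shows that they push the estimate toward the truth.

## 4. Extensions

### 4.1. Deceptive Followers

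Suppose the follower also values the error of the announced estimator. It minimizes
$$\mathcal J_M(\nu)-\mu\,\mathbb E^\nu(\widehat M-M)^2,\qquad\mu\ge0.\tag{4.1}$$
A minimizer exists by (2.5)–(2.6), applied with the bounded terminal value $V_{N+1}=-\gamma^{-N}\mu(\widehat M-M)^2$. Write $\operatorname{Reg}_M(\nu)=\mathcal J_M(\nu)-\min\mathcal J_M$.

**Theorem 4.1.** *Let $N\ge1$, $\mathcal E\ge1$ and $\gamma\in[\gamma_0,1]$.*

*(i) There is a leader strategy, independent of $\mu$, such that for every $M\in\Theta$ and every follower strategy $\nu$,*
$$\mathbb E^\nu(\widehat M-M)^2\le C\Big(\frac1{\mathcal I}+\frac1{(\mathcal EH)^2}+\frac{\operatorname{Reg}_M(\nu)}{\mathcal ES}\Big).\tag{4.2}$$
*If $\mu\le c\,\mathcal ES$, the error against every minimizer of (4.1) is at most $C\big(\mathcal I^{-1}+(\mathcal EH)^{-2}\big)$.*

*(ii) If $\mu\ge C\mathcal ES$, then for every leader strategy and every choice of minimizers of (4.1), the mean squared error is at least $D^2/16$ at $\underline M$ or at $\overline M$.*

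For $N\le N_*$ we have $\mathcal I\le(\mathcal EH)^2$. Part (i) therefore preserves the rate of Theorem 3.1 throughout the geometric phase. In part (ii), the leader does no better, in order, than by guessing.

### 4.2. Nonlinear Followers and Vector Parameters

Let the follower's state in $\mathbb R^{d'}$ solve
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)(u_t\,dt+dW_t),\qquad X_0=x_0.$$
Assume that $b,\sigma$ are continuous and uniformly Lipschitz in the state, and that $\sigma$ is invertible. Let $\Theta\subset\mathbb R^d$ be compact and convex, with more than one point.

In each episode, the leader draws an action $y$ from any law on a standard Borel space. The follower observes $y$ and pays $\mathbb E[L(M,y,X)+\frac12\int_0^T|u_t|^2dt]$. The Borel path functional $L\ge0$ is $C^2$ in $M$, and it is bounded together with its first two $M$-derivatives. With $P_0$ now the uncontrolled law, the one-episode value is
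$$v(M,y)=-\log\int e^{-L(M,y,x)}P_0(dx).$$
Commitment, restarts and discounting are as before.

**Theorem 4.2.** *Suppose there are actions $y^0,\dots,y^r$ and a constant $c_*>0$ such that the vector $s(M)=\big(v(M,y^i)-v(M,y^0)\big)_{i=1}^r$ satisfies*
$$|s(M)-s(M')|\ge c_*|M-M'|\qquad(M,M'\in\Theta).$$
*Then, uniformly in $N\ge1$ and $\gamma\in[\gamma_0,1]$,*
$$\inf_{(\Lambda,\widehat M)}\sup_{M\in\Theta}\mathbb E_M|\widehat M-M|^2\asymp\Big(\sum_{n=1}^N\min\{\gamma^{-n},H\}\Big)^{-1}.$$

For scalar $M$, the hypothesis holds if $y\in\{0,1\}$ and $L=yL_1(M,x)$ with $\dot L_1\ge c_*$. This includes $L=yM$ on a positive interval, where a myopic follower's path carries no information about $M$.

## 5. Conclusions and Future Work

In the games studied here, the follower's patience determines how fast a committed leader can learn its intent. With a discount factor strictly between zero and one, the budget needed in the linear–quadratic game falls to roughly its square root. The gain disappears at both ends of that range.

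Our bounds hold up to constants, and the exact constants remain open. Other open questions concern an unknown discount factor, states that carry over between episodes, and noisy observation of the follower. For a deceptive follower, the optimal rate beyond the geometric phase is not determined here.

## Appendix A. Proofs of Propositions 2.1 and 2.2

We use Föllmer's formula [11]. The relative entropy of a law with respect to Wiener measure is the minimum of $\frac12\mathbb E\int_0^T|\upsilon_t|^2dt$ over adapted drifts $\upsilon$, in the weak formulation, for which $W+\int_0^\cdot\upsilon\,dt$ has that law.

*Proof of Proposition 2.1.* Put $u_t^*=-\frac{B_F}{R_F}(2a_tX_t^F+Mg(t,y))$. Apply Itô's formula to $a_t(X^F_t)^2+Mg(t,y)X^F_t$ and complete the square. This writes (2.1) as
$$\theta v(M,y)+\frac{R_F}2\,\mathbb E\int_0^T(u^F_t-u^*_t)^2dt,$$
with $v$ as in (2.3) and $\theta v_0=a_0(x_0^F)^2+\sigma_F^2\int_0^Ta\,dt$. In particular, $v\ge0$.

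The process $w-M\int_0^\cdot\psi_y\,dt$ is a Brownian motion with drift $\upsilon=B_F(u^F-u^*)/\sigma_F$. The last term in the display equals $\frac\theta2\mathbb E\int\upsilon^2dt$, so Föllmer's formula gives the first claim. The growth bounds follow from $|g(t,y)|\le C\|y\|$.

The same calculation with $M=1$, no noise and zero initial state shows that $\theta q(y)$ is the optimal deterministic cost. If it vanishes, then the control, the state and hence $y$ vanish. Finally, $g(\cdot,y)=0$ implies $y=0$, because $\partial_tg=-fg+Q_Fy$. ∎

*Proof of Proposition 2.2.* By (2.4), $0\le\int v\,d\Lambda_n\le C\mathcal E$. Backward induction gives $0\le G_n\le\gamma\sup V_{n+1}$ and the bound on $V_n$. For any law $\nu_n$,
$$\mathrm{KL}(\nu_n\|P_{M,y_n})+\gamma\int V_{n+1}\,d\nu_n=G_n+\mathrm{KL}(\nu_n\|\nu_n^*).$$
Add $v$, multiply by $\gamma^{n-1}$, take expectations and sum. The values telescope, and
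$$\mathcal J_M(\nu)=V_1(M)+\mathbb E^\nu\sum_n\gamma^{n-1}\mathrm{KL}(\nu_n\|\nu_n^*).$$
This proves optimality and uniqueness. ∎

## Appendix B. Proofs of Propositions 3.4 and 3.5, Theorem 3.1, and Corollary 3.2

If $\eta\sim\mathcal N(0,\varsigma^2)$ under $P$, then for every law $\nu\ll P$,
$$\mathbb E_\nu\eta^2\le\varsigma^2\big(4\,\mathrm{KL}(\nu\|P)+2\big).\tag{B.1}$$
This follows from $\mathbb E_\nu\Psi\le\mathrm{KL}(\nu\|P)+\log\mathbb E_Pe^\Psi$ with $\Psi=\eta^2/(4\varsigma^2)$.

*Proof of Proposition 3.4.* **Step 1: the identity.** Let
$$\xi_n=\int_0^T\psi_{y_n}\,dw(x_n)-MI^\circ(y_n),$$
which has law $\mathcal N(0,I^\circ(y_n))$ under $P_{M,y_n}$.

Suppose inductively that $V_{n+1}$ is $C^2$ in $M$, with derivatives bounded uniformly over histories. These preliminary bounds may depend on $N$ and $\mathcal E$. By (2.2) and Gaussian exponential integrability, we may differentiate (2.5) twice:
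$$\begin{aligned}\dot G_n&=-\mathbb E_{\nu_n^*}\big[\xi_n-\gamma\dot V_{n+1}\big],\\ \ddot G_n&=I^\circ(y_n)+\gamma\,\mathbb E_{\nu_n^*}\ddot V_{n+1}-\operatorname{Var}_{\nu_n^*}\big(\xi_n-\gamma\dot V_{n+1}\big).\end{aligned}\tag{B.2}$$
The density in (2.6) is bounded, so both derivatives are bounded by a multiple of $1+\|y_n\|^2$. By (2.4), $V_n$ inherits the regularity of $V_{n+1}$.

Thus $\Delta_n=\xi_n-\gamma\dot V_{n+1}+\dot G_n$ is square integrable and centered given $(h_{n-1},y_n)$. The leader's kernels do not depend on $M$. The total score is therefore $\sum_n\Delta_n$, and its terms are orthogonal. Since $\ddot v+I^\circ=Q_F\|y\|^2/\theta$, (B.2) gives
$$\ddot V_n=\mathbb E_M\Big[\frac{Q_F}\theta\|y_n\|^2+\gamma\ddot V_{n+1}-\Delta_n^2\ \Big|\ h_{n-1}\Big].$$
Iterating proves (3.1).

**Step 2: the slope of the value.** Let $\gamma<1$, and put
$$\kappa_n=\mathrm{KL}(\nu_n^*\|P_{M,y_n}),\qquad d_n=\mathbb E_M[\dot v(M,y_n)-\xi_n\mid h_{n-1}].$$
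By (2.5), (2.6) and (B.2),
$$V_n=\mathbb E_M[v+\kappa_n+\gamma V_{n+1}\mid h_{n-1}],\qquad\dot V_n=d_n+\gamma\,\mathbb E_M[\dot V_{n+1}\mid h_{n-1}].\tag{B.3}$$
Inequality (B.1) gives $\mathbb E_{\nu_n^*}|\xi_n|\le I^\circ(y_n)+\kappa_n+\frac12$. Hence
$$|d_n|\le C\mathcal E+\mathbb E_M[\kappa_n\mid h_{n-1}].$$
Iterating both equations in (B.3) and using $v\ge0$ yields
$$|\dot V_n|\le C\mathcal EH+V_n\le C\mathcal EH.$$
For $n_0<N$, the first equation and Proposition 2.2 also give
$$\sum_{n>n_0}\mathbb E_M\kappa_n\le\mathbb E_MV_{n_0+1}+(1-\gamma)\sum_{n>n_0+1}\mathbb E_MV_n\le C\mathcal E(N-n_0).$$
Consequently, $\sum_{n>n_0}\mathbb E_M|d_n|\le C\mathcal E(N-n_0)$.

**Step 3: summing the variances.** We have
$$I_n\le2\,\mathbb E_M\xi_n^2+2\,\mathbb E_M\operatorname{Var}(\gamma\dot V_{n+1}\mid h_{n-1}).$$
Since $\kappa_n\le G_n\le C\mathcal EH$ pointwise, (B.1) and (2.4) give $\mathbb E_M\xi_n^2\le C\mathcal E^2H$. By (B.3),
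$$\begin{aligned}\mathbb E_M\operatorname{Var}(\gamma\dot V_{n+1}\mid h_{n-1})&=\gamma^2\mathbb E_M\dot V_{n+1}^2-\mathbb E_M(\dot V_n-d_n)^2\\&\le\mathbb E_M\dot V_{n+1}^2-\mathbb E_M\dot V_n^2+C\mathcal EH\,\mathbb E_M|d_n|.\end{aligned}$$
Summing over $n>n_0$ and using $\dot V_{N+1}=0$ proves (3.2). ∎

*Proof of Proposition 3.5.* **Step 1: the best response.** Put $s=M^2$ and $\Omega_j(e)=U_j(e)-k_je^2/2$. Then
$$\varphi_j(e)=\exp\big(-k_je^2/2-\beta\Omega_{j+1}(e)\big).$$
Below, "const" denotes a quantity that may depend on $M$ and $j$, but not on the history. We show by backward induction that
$$G_{n_j}=\text{const}+\Omega_j(p_{j-1}-s)-\Omega_j(p_{j-1}).\tag{B.4}$$
This holds for $j=m+1$, since $\Omega_{m+1}=0$ and all later episodes use $\Lambda^0$.

Assume it holds for $j+1$. In episodes strictly between $n_j$ and $n_{j+1}$, the follower's path has no effect on the future. By (2.5), (3.3) and $\Gamma/\delta_j=k_j$,
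$$\gamma V_{n_j+1}=\text{const}-sk_j(p_j-p_{j-1})+\beta\Omega_{j+1}(p_j-s)-\beta\Omega_{j+1}(p_j).$$
Write $p=p_{j-1}$ and $p'=p_j$. Under $P_{M,y}$, the law of $p'$ is $K_j(p,\cdot)$ for every $y$. Completing the square gives
$$\exp(-\gamma V_{n_j+1})\,K_j(p,dp')=\text{const}\cdot\exp\Big(\Omega_j(p)+\frac{k_j}2(p-s)^2\Big)\,\varphi_j(p'-s)\,\mathbf 1_{\{|p'-p|\le\delta_j\}}\,dp'.$$
Integrating in $p'$ proves (B.4). Normalizing as in (2.6) shows that $e_j$ has conditional law $K_j(e_{j-1},\cdot)$.

**Step 2: one transition.** Put $\tau=2/\sqrt k$ and $\delta=\Gamma/k$. Since $k\le\Gamma^2/64$, we have $\delta\ge4\tau$, with equality if $m_0<m$. For $j<m_0$, direct calculation gives $c_j=k\beta^{3\rho_j/2}(\beta^{-1/2}-1)$. For $j\ge m_0$, we have $c_j\ge k/2$ and $\delta_j=\delta$. Therefore
$$c_j^{-1/2}\le\tau_j:=\tau\beta^{-3\rho_j/4},\qquad\delta_j\ge\tfrac12\delta\beta^{-\rho_j},\qquad\delta_1\ge\bar s.\tag{B.5}$$
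The last inequality uses $k\le\Gamma\beta^{1-m_0}/(2\bar s)$.

Each $U_j$ is even and nondecreasing in $|e|$. Indeed, if $U_{j+1}$ is so, then $\varphi_j$ is even and nonincreasing in $|e|$. The integral in (3.4) is then even, and its derivative $\varphi_j(e+\delta_j)-\varphi_j(e-\delta_j)$ is nonpositive for $e\ge0$.

Let $o_j=(|e_{j-1}|-\delta_j)_+$. Given $e_{j-1}$, the variable $|e_j|-o_j$ is nonnegative, with density at $t>0$ proportional to
$$\mathsf n(o_j+t)\,\exp\big(-\beta U_{j+1}(o_j+t)-c_jo_jt\big)\,\exp(-c_jt^2/2).$$
Here $\mathsf n(x)$ counts the points of $\{x,-x\}$ within distance $\delta_j$ of $e_{j-1}$. The first two factors are nonincreasing in $t$. So this variable is stochastically dominated by $|\mathcal N(0,1/c_j)|$. By quantile coupling, we may realize the chain together with independent standard normal variables $\eta_j$ so that
$$|e_j|\le o_j+\tau_j|\eta_j|.\tag{B.6}$$

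**Step 3: fourth moments.** By (B.5) and (B.6), $o_1=0$ and $o_{j+1}\le(o_j+\tau_j|\eta_j|-\delta_{j+1})_+$. Hence, for $j\ge m_0$,
$$o_j\le\sum_{i<m_0}(\tau_i|\eta_i|-\delta_{i+1})_++\tau\max_{m_0\le j'\le j}\ \sum_{i=j'}^{j-1}(|\eta_i|-4).$$
Use $(x-b)_+\le x^5/b^4$ for $x\ge0$ and $b>0$, together with (B.5). The $i$th term of the first sum then has $L^4$ norm at most
$$C\tau(\tau/\delta)^4\beta^{\rho_i/4-4}\le C\tau\,2^{-\rho_i/4}.$$
These bounds sum to at most $C\tau$.

Next, $\mathbb E\exp(|\eta_i|-4)\le2\exp(-7/2)<1$. The maximal inequality for nonnegative supermartingales, applied with the indices reversed, shows that the maximum above exceeds $x$ with probability at most $\exp(-x)$. Thus $\|e_j\|_{L^4}\le C\tau$, which is the first bound in (3.5).

**Step 4: averaging.** If $m_0=m$, the second bound follows from the first. Otherwise, rescale so that $\delta=1$ and $\tau=1/4$. We claim that, for $j>m_0$ and every odd function $\Xi$ with $|\Xi(e)|\le(1+|e|)^2$,
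$$|K_j\Xi(e)|\le(1+|e|)^2-|e|/2.\tag{B.7}$$

Let $e'\sim K_j(e,\cdot)$. If $|e|\le1/2$, the density of $e'$ is even on $[-1/2,1/2]$, so this interval contributes zero. Outside it, $|\Xi(e')|\le9e'^2$. By (B.6), $|K_j\Xi(e)|\le9/16$, which suffices. If $|e|>1/2$, then $(|e|-1)_+\le|e|-1/2$. Now (B.6) gives $|K_j\Xi(e)|\le(|e|+3/4)^2$, which also implies (B.7).

Let $\Xi_j(e)=\mathbb E[\sum_{i=j}^me_i\mid e_j=e]$. These functions are odd, with $\Xi_m(e)=e$ and $\Xi_j(e)=e+K_{j+1}\Xi_{j+1}(e)$. Induction using (B.7) gives $|\Xi_j(e)|\le2(1+|e|)^2$ for $j\ge m_0$. The terms in
$$\sum_{j=m_0}^me_j=\Xi_{m_0}(e_{m_0})+\sum_{j>m_0}\big(\Xi_j(e_j)-K_j\Xi_j(e_{j-1})\big)$$
are orthogonal, and each has second moment at most $C$ by Step 3. In the original units, the second moment of the sum is at most $C\bar m\delta^2\le C\bar m/k$. ∎

*Proof of Theorem 3.1.* **Lower bound.** Take the prior density $\omega(M)=\frac2D\sin^2(\pi(M-\underline M)/D)$. Both $\omega$ and $\dot\omega$ vanish at the endpoints. The likelihood is $C^1$ in $M$, with a centered, square-integrable score. The van Trees inequality [4] therefore gives
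$$\sup_M\mathbb E_M(\widehat M-M)^2\ge\Big(\sum_n\bar I_n+\int_\Theta\frac{\dot\omega^2}\omega\Big)^{-1},\qquad\bar I_n=\int_\Theta I_n\,\omega.\tag{B.8}$$
Integrating by parts twice gives $|\int\ddot V_1\omega|=|\int V_1\ddot\omega|\le C\mathcal ES$. By (3.1) and (2.4),
$$\sum_n\gamma^{n-1}\bar I_n\le C\mathcal ES.$$

Let $n_0$ be the first $n\le N$ with $\gamma^{-n}\ge2\mathcal EH$, or $N$ if there is none. Either $n_0=N$ or $\gamma^{n_0}\le1/2$, so $S\le2\sum_{n\le n_0}\gamma^{n-1}$. Thus
$$\sum_{n\le n_0}\bar I_n\le C\mathcal E\gamma^{-n_0}\sum_{n\le n_0}\gamma^{n-1}=C\mathcal E\sum_{n\le n_0}\gamma^{-n}\le C\mathcal I.$$
The last step uses $\gamma^{-n_0}\le2\mathcal EH/\gamma_0$. Each term of $\mathcal I$ with $n>n_0$ equals $\mathcal E^2H$, so (3.2) gives $\sum_{n>n_0}\bar I_n\le C\mathcal I$. Since $\mathcal I\ge1$, (B.8) proves $\mathcal R\ge c/\mathcal I$.

If $\gamma=0$ or the strategy is nonadaptive, then $\nu_n^*=P_{M,y_n}$. In that case $I_n\le C\mathcal E$, and (B.8) gives the lower bound $c/(N\mathcal E)$.

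**Nonadaptive upper bound.** Use $\Lambda^2$ in every episode. Let $\widehat M$ be the projection onto $\Theta$ of the pooled estimator of [9],
$$\widetilde M=\Sigma^{-1}\sum_n\int_0^T\psi_{y_n}\,dw(x_n),\qquad\Sigma=\sum_nI^\circ(y_n).$$
Whatever the follower does, the variables $I^\circ(y_n)$ are independent copies of
$$I^\circ(Y^\circ)+2\varepsilon\sqrt{2\mathcal E}\,\langle\psi_{Y^\circ},\psi_\phi\rangle+2\mathcal EI^\circ(\phi).$$
Their mean is at least $2\mathcal EI^\circ(\phi)$ and their variance is at most $C\mathcal E$. By Chebyshev's inequality, $\Sigma\ge N\mathcal EI^\circ(\phi)$ except with probability $C/(N\mathcal E)$.

Under myopic play, $\sqrt\Sigma(\widetilde M-M)$ is standard normal. Apply (B.1) to the law of $h_N$ and use the chain rule for relative entropy. For every follower strategy,
$$\mathbb E^\nu(\widehat M-M)^2\le\frac C{N\mathcal E}\Big(1+\mathbb E^\nu\sum_n\mathrm{KL}(\nu_n\|P_{M,y_n})\Big).\tag{B.9}$$
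The best response to this strategy is myopic, so the risk is at most $C/(N\mathcal E)$. This proves the second assertion of the theorem. It also settles the cases $\gamma=1$ and $N\le\ell$, in which $\mathcal I\le CN\mathcal E$.

**Adaptive upper bound.** In the remaining cases, use the strategy of Section 3.3. We have $|e_0|=M^2\le\bar s$ and $|\widehat M-M|\le|\widehat M^2-M^2|/(2\underline M)$. Proposition 3.5 bounds the risk by $C/(\bar mk)$.

Since $N\le(m+1)\ell$, grouping the episodes into blocks of length $\ell$ gives
$$\mathcal I\le\mathcal E\ell\sum_{j=1}^{m+1}\min\{\beta^{-j},\mathcal EH\}\le C\sum_{j=1}^m\bar k_j\le C\bar mk.\tag{B.10}$$
For the last step, the terms with $j<m_0$ form a geometric sequence with sum at most $2k$, and all other terms equal $k$. ∎

*Proof of Corollary 3.2.* For $\gamma\in\{0,1\}$, the risk has order $1/(N\mathcal E)$. Let $0<\gamma<1$ and $\lambda=\log(1/\epsilon)$.

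Take $N=2\lceil\lambda/\log(1/\gamma)\rceil$ and $\mathcal E=A/(\epsilon\sqrt\lambda)$, with $A$ constant. For small $\epsilon$ and $n\ge N/2$, we have $\gamma^{-n}\ge1/\epsilon\ge\mathcal E$. Hence $\mathcal I\ge N\mathcal E^2/2\ge cA^2\epsilon^{-2}$, which suffices for large $A$.

Conversely, $\mathcal R\le\epsilon^2$ forces $\mathcal E\gamma^{-N}\ge c\epsilon^{-2}$ and $N\mathcal E^2\ge c\epsilon^{-2}$. If $\mathcal E\ge\epsilon^{-3/2}$, the lower bound is immediate. Otherwise, the first inequality gives $N\ge c\lambda$, and the second gives $N\mathcal E\ge c\sqrt\lambda/\epsilon$. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* (i) If $\gamma=1$ or $N\le\ell$, use the nonadaptive strategy. Then $\gamma^{n-1}\ge1/2$ for all $n\le N$, so the expected entropy in (B.9) is at most $2\operatorname{Reg}_M(\nu)$. This proves (4.2), since $S\le N$ and $\mathcal I\le CN\mathcal E$.

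Otherwise, use the strategy of Section 3.3 with $m$ replaced by $m_0$. This leaves $k$ unchanged. Put $\lambda=\beta^{m_0-1}k/4$, and consider an auxiliary follower who minimizes
$$\mathcal J_M(\nu)-\lambda\,\mathbb E^\nu e_{m_0}^2.$$
The added reward is bounded. Its effect in (2.5) is to subtract $ke_{m_0}^2/4$ from $\gamma V_{n_{m_0}+1}$.

Define $\widetilde U_j,\widetilde K_j$ by (3.4), with the final coefficient $c_{m_0}=k$ replaced by $k/2$. In the induction for (B.4), the term $-\Omega_j(p)$ comes from the leader's rule and is unchanged. The term $\Omega_j(p-s)$ becomes $\widetilde U_j(p-s)-k_j(p-s)^2/2$. So the errors have kernels $\widetilde K_j$ under the auxiliary optimum $\widetilde\nu$.

The bounds (B.5) still hold. Steps 2 and 3 of the proof of Proposition 3.5 then give $\mathbb E^{\widetilde\nu}e_{m_0}^2\le C/k$. For every $\nu$,
$$\mathcal J_M(\nu)-\lambda\mathbb E^\nu e_{m_0}^2\ge\mathcal J_M(\widetilde\nu)-\lambda\mathbb E^{\widetilde\nu}e_{m_0}^2\ge\min\mathcal J_M-C\lambda/k.$$
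Therefore $\mathbb E^\nu e_{m_0}^2\le C/k+\operatorname{Reg}_M(\nu)/\lambda$.

Either $k=\Gamma^2/64$, or the original schedule has $\bar m=1$ and (B.10) gives $k\ge c\mathcal I$. Thus $1/k\le C(\mathcal I^{-1}+(\mathcal EH)^{-2})$. If $m_0>1$, then $k\ge\bar k_{m_0-1}=\Gamma\beta^{2-m_0}/(2\bar s)$. If $m_0=1$, then $k\ge c\Gamma$, because $\Gamma\ge\alpha\gamma_0$. In both cases $\lambda\ge c\Gamma\ge c\mathcal ES$. This proves (4.2).

A minimizer of (4.1) satisfies $\operatorname{Reg}_M(\nu)\le\mu\,\mathbb E^\nu(\widehat M-M)^2$. For $\mu\le c\mathcal ES$, the last term of (4.2) can be absorbed into the left side.

(ii) Let $\nu,\nu'$ be minimizers for $M=\underline M$ and $M'=\overline M$. Suppose both have mean squared error below $D^2/16$. Optimality of $\nu'$ and Proposition 2.2 give
$$\mathcal J_{M'}(\nu')\le C\mathcal ES+\mu D^2/16.$$
Type $M$ can also play $\nu'$. Since $(x-My)^2\le2(x-M'y)^2+2D^2y^2$, (2.1) and (2.4) yield
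$$\mathcal J_M(\nu')\le2\mathcal J_{M'}(\nu')+C\mathcal ES\le C\mathcal ES+\mu D^2/8.$$
By the triangle inequality, $\mathbb E^{\nu'}(\widehat M-M)^2\ge9D^2/16$. Optimality of $\nu$ and $\mathcal J_M\ge0$ now imply
$$-\frac{\mu D^2}{16}\le C\mathcal ES+\frac{\mu D^2}8-\frac{9\mu D^2}{16}.$$
This fails when $\mu$ exceeds a sufficiently large multiple of $\mathcal ES$. ∎

*Proof of Theorem 4.2.* Under $P_0$, the state and its driving Brownian motion determine each other. By Föllmer's formula, the least cost of a law $\nu$ is
$$\int L\,d\nu+\mathrm{KL}(\nu\|P_0)=v(M,y)+\mathrm{KL}(\nu\|P_{M,y}),\qquad dP_{M,y}=e^{v-L}dP_0.$$
So (2.5) and Proposition 2.2 apply with $\mathcal E=1$.

**Lower bound.** Restrict $M$ to a segment of $\Theta$ and differentiate along it. The myopic score $\xi_n=\dot v-\dot L$ is now bounded. Differentiating (2.5) gives (3.1) with the bounded quantity $\ddot L(M,y_n,x_n)$ in place of $Q_F\|y_n\|^2/\theta$. In (B.3), $|d_n|\le C$, and so $|\dot V_n|\le CH$. Step 3 of the proof of Proposition 3.4 gives (3.2) with $\mathcal E=1$. The van Trees argument is unchanged.

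**Upper bound with an ideal statistic.** The case $N=1$ is trivial. Suppose first that some statistic $\zeta\in\mathbb R^r$ is standard normal under every $P_{M,y^i}$. Use the schedule of Section 3.3 with
$$\mathcal E=1,\qquad\alpha=\frac1{2r},\qquad\bar s=\max_{i,M}|s_i(M)|.$$
If $\gamma=1$ or $N\le\ell$, take instead $\ell=N-1$ and $m=1$. In that case $\beta$ plays no role, and $k\ge cN\ge c\mathcal I$.

The leader keeps $r$ estimates $p_{j,i}$, each updated from its own coordinate of $\zeta$. In block $j$, it plays $y^i$ with probability $z_{j,i}/(2r)$ for $1\le i\le r$. It plays $y^0$ with the remaining probability, and also outside the blocks. The expected one-episode value in block $j$ is
$$v(M,y^0)+\alpha\sum_{i=1}^rz_{j,i}\,s_i(M).$$
This replaces (3.3), and Step 1 of the proof of Proposition 3.5 factorizes over the coordinates. By (3.5) and (B.10), the averaged estimate $\bar p$ satisfies $\mathbb E_M|\bar p-s(M)|^2\le C/\mathcal I$. Let $\widehat M$ be a Borel minimizer of $|s(\cdot)-\bar p|$ over $\Theta$. Then $c_*|\widehat M-M|\le2|\bar p-s(M)|$, which gives the required risk.

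**Approximating the ideal statistic.** Form vectors $\zeta^1,\zeta^2,\dots\in\mathbb R^r$ from normalized increments of the $P_0$-Brownian motion over disjoint intervals. They are functions of the path, and are independent standard normal vectors under $P_0$.

Let $\varrho=dP_{M,y^i}/dP_0$. The variables $\mathbb E_{P_0}[\varrho\mid\zeta^a]-1$ are projections of $\varrho$ onto mutually orthogonal subspaces of $L^2(P_0)$. They tend to zero as $a\to\infty$, by Bessel's inequality. These densities form a compact subset of $L^2(P_0)$, so the convergence is uniform in $M$ and $i$. Hence the law of $\zeta^a$ under $P_{M,y^i}$ tends uniformly to the standard normal law in total variation.

Fix $N$ and $\gamma$, and run the strategy with $\zeta^a$. All continuation values lie in $[0,N\sup L]$. Backward induction in (2.5) shows that they converge, uniformly in $M$ and the history, to the values computed with a standard normal $\zeta$. By (2.6), the conditional laws of the estimates $p_j$ converge uniformly in total variation, and hence so does their joint law. The loss is a bounded function of these estimates. For large $a$, the worst-case risk is therefore at most $C/\mathcal I$. ∎
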